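# The Number of Local Minima in Structured H∞ Synthesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Nonsmooth descent methods for structured H∞ synthesis come with a local certificate only. We determine how many local minima they may face. Local minima are counted as pairwise disjoint wells, a count which includes every strict local minimizer. For a fixed polynomial controller structure with $d$ parameters, a plant with $n$ states, and a performance channel whose smaller dimension is $m$, there are $O(mn^d)$ wells. We construct plants attaining this order for every such structure whose parameters are identifiable to first order at a stabilizable and detectable realization. This covers static gains with any sparsity pattern, scalar PID controllers, and scalar controllers of fixed order. The constructed wells are nonglobal and lie in one convex set of stabilizing parameters. Those realizing the factor $m$ are shallow. With a scalar channel, on the order of $n^d$ wells can be made arbitrarily deep and arbitrarily suboptimal.

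***Index Terms*—** H∞ synthesis, local minima, static output feedback, PID control, fixed-order control, nonsmooth optimization.

## I. INTRODUCTION

This paper concerns the local minima of the closed-loop H∞ norm over a class of structured controllers. Apkarian and Noll [1] minimize this norm directly in the controller parameters, without Lyapunov variables. One algorithm thereby handles static, decentralized, PID and fixed-order designs. Its guarantee is that accumulation points are critical, and the remedy for a poor local minimum is a restart. Since restarts were rarely needed in [1], one may hope that the guarantee can be strengthened, at least for simple structures.

We show that no identifiable structure is spared, and we find the exact order of the worst case. Fix a polynomial structure with $d$ parameters satisfying the identifiability hypothesis (I) below. Over plants with $n$ states and a performance channel of smaller dimension $m$, the largest number of local minima, counted as disjoint wells, is $\Theta(mn^d)$. For a scalar PID controller this is $\Theta(mn^3)$. The channel dimension matters even when everything else is fixed: six states and one scalar gain allow arbitrarily many wells.

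Positive results are known when the controller grows with the plant. Under standard assumptions, Clarke critical points are globally optimal for state feedback [2], and so are the nondegenerate ones for full-order output feedback [3].

For restricted controllers, the closest counting results concern the stabilizing set. Gryazina and Polyak [4] bound the number of stability regions for one or two parameters. Bu, Mesbahi and Mesbahi [5] prove that the stabilizing scalar gains form at most $\lceil n/2\rceil$ intervals. Feng and Lavaei [6] exhibit decentralized static problems whose stabilizing sets have exponentially many components. In the related setting of rational approximation on the disk, Gutknecht and Trefethen [7] obtain arbitrarily many best approximations.

Our lower bound needs neither a special structure nor a disconnected stabilizing set. We know of no earlier matching bounds for the local minima of the H∞ cost.

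The upper bound combines Morse theory for max-functions, in the spirit of [8], with the algebraic counting of Lagrange systems, as in [9]. A minimizer may have $d+1$ active frequencies, so a direct count gives the power $n^{d+1}$. We count instead the saddles between the minimizers, which have at most $d$ active frequencies. For the lower bound we make each controller parameter tune a sharp resonance on its own time scale. These resonances copy a prescribed singular value plot into the cost function.

Section II states the problem and the results. Section III treats a class of algebraic max-functions, and Section IV applies the outcome in closed loop. Section V constructs the plants and discusses the scope of the examples.

### NOTATION

All systems have real coefficients, and a stable transfer matrix is understood to be proper. We write $X^H$ for the conjugate transpose and $\bar\sigma(X)$ for the largest singular value. The matrix $[X;Y]$ is $X$ stacked on $Y$. The vector $x\in\mathbb R^d$, $d\ge1$, holds the controller parameters, and $\nabla$ is the gradient in $x$. Frequencies $\omega\in[0,\infty]$ are often represented by
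$$\theta=\omega^2/(1+\omega^2)\in[0,1].$$

## II. STRUCTURED H∞ SYNTHESIS

Consider a plant in standard form,
$$\begin{bmatrix}\dot\xi\\ z\\ y\end{bmatrix}=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&0\end{bmatrix}\begin{bmatrix}\xi\\ w\\ u\end{bmatrix},\tag{1}$$
with $\xi\in\mathbb R^n$, $w\in\mathbb R^{m_1}$, $z\in\mathbb R^{p_1}$, $u\in\mathbb R^{m_2}$ and $y\in\mathbb R^{p_2}$. Put $m=\min\{m_1,p_1\}$.

A *structure* of order $k\ge0$ is a polynomial map
$$x\mapsto \mathbf K(x)=\begin{bmatrix}A_K(x)&B_K(x)\\ C_K(x)&D_K(x)\end{bmatrix}\in\mathbb R^{(k+m_2)\times(k+p_2)}.$$
It defines the control law $u=K(x,s)y$, where $K=C_K(sI-A_K)^{-1}B_K+D_K$. Its *degree* $\rho$ is the largest total degree of a minor of $\mathbf K(x)$.

Let $S$ be the open set of parameters for which the closed loop is internally stable, and let $T(x,s)$ be the closed-loop transfer matrix from $w$ to $z$. The synthesis program is
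$$\text{minimize } f(x)=\|T(x,\cdot)\|_\infty\quad\text{subject to } x\in S.\tag{2}$$

The lower bound requires that no parameter be redundant.

**(I)** At some $x_0$, the realization $\mathbf K(x_0)$ is stabilizable and detectable, and the $d$ transfer matrices $\partial K/\partial x_l\,(x_0,\cdot)$ are linearly independent over $\mathbb R$.

**Example 1.** *Static gains.* Let $d$ entries of $D_K$ be free and the others zero. Then $k=0$, $\rho\le\min\{m_2,p_2\}$, and (I) holds. Unstructured and decentralized gains are both included. □

**Example 2.** *PID controllers.* Let $K=x_1+x_2/s+x_3s/(1+\tau s)$ with $\tau>0$ fixed. Taking $A_K=\operatorname{diag}(0,-1/\tau)$ and $B_K=[1;1]$ places the parameters linearly in one row of $\mathbf K$. Hence $d=3$, $k=2$, $\rho=1$, and (I) holds wherever $x_2\ne0$. □

**Example 3.** *Scalar controllers of order $k$.* Write $K=D_K+b/a$, with $a$ monic of degree $k$ and $\deg b<k$, and use the companion realization. The $d=2k+1$ coefficients occupy two rows, so $\rho\le2$. If $a,b$ are coprime, the realization is minimal, and $\delta D_K+(a\,\delta b-b\,\delta a)/a^2=0$ forces all three variations to vanish. Thus (I) holds. □

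The cost may be constant on a continuum of local minimizers, so we need a convention for counting. A *well* of $f$ is a nonempty bounded open set $W$ with $\overline W\subset S$ such that
$$\operatorname{bot}W:=\min_{\overline W}f\;<\;\min_{\partial W}f=:\operatorname{rim}W.$$
We use the same term for other continuous functions.

Every well contains a local minimizer. Conversely, any finite set of strict local minimizers can be enclosed in pairwise disjoint wells, one for each. A well remains a well under a sufficiently small uniform perturbation of the function on $\overline W$.

***Theorem 1:*** Put
$$N=\max\{n+k,\,3d+5\},\qquad U=9d\left(\frac{38(\rho+1)N}{d}\right)^{d}.$$
For every structure and every plant (1), the following hold.

(a) A family of pairwise disjoint wells of $f$ has at most $mU$ members. In particular, $f$ has at most $mU$ strict local minimizers.

(b) For each $\gamma>0$, at most $U$ members of such a family satisfy $\operatorname{bot}W<\gamma\le\operatorname{rim}W$.

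***Theorem 2:*** Let the structure satisfy (I), and suppose
$$r=\left\lfloor\frac{n-7k-9d}{2d}\right\rfloor\ge1.$$

(a) For every $m\ge1$ there is a plant with $n$ states, $m_1=m$ and $p_1=m+1$, for which $f$ has $mr^d$ pairwise disjoint wells, each with $\operatorname{bot}W>\inf_S f$.

(b) For every $\Gamma>1$ there is a plant with $n$ states and $m_1=p_1=1$, for which $f$ has $r^d$ pairwise disjoint wells, each with
$$\operatorname{rim}W>\Gamma\operatorname{bot}W,\qquad \operatorname{bot}W>\Gamma\inf_S f.$$

In both cases the wells lie in one convex subset of $S$, and the conclusions persist under small perturbations of the matrices in (1).

For a given structure, let $\mathcal N(n,m)$ be the largest number of pairwise disjoint wells over all plants with the given $n$ and $m$.

***Corollary 1:*** If (I) holds and $n\ge14k+22d$, then
$$m\left(\frac n{4d}\right)^d\le\mathcal N(n,m)\le 9d\,m\left(\frac{41(\rho+1)\,n}{d}\right)^d.$$

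*Proof:* Here $r\ge(n-7k-11d)/(2d)\ge n/(4d)$ and $N=n+k\le15n/14$. ∎

A fixed structure satisfying (I) therefore has $\mathcal N(n,m)=\Theta(mn^d)$. The estimate is also informative when $d$ grows and $\rho$ stays bounded. In Example 3 it gives
$$\log\mathcal N(n,m)=\log m+d\log(n/d)+O(d),\qquad d=2k+1,$$
with an absolute constant, whenever $n\ge58k+22$.

## III. LOCAL MINIMA OF ALGEBRAIC MAX-FUNCTIONS

This section involves no control theory. Fix integers $M,m\ge1$ and $N\ge3d+5$. Let $\mathcal E$ be the space of real polynomials $E(x,\theta)$ of total degree at most $M$ in $x$ and degree at most $N$ in $\theta$.

***Proposition 1:*** Let $Q(x,\theta,t)$ be a real polynomial of degrees at most $M,N,m$ in $x,\theta,t$, respectively. Let $\mathcal O\subset\mathcal E$ be open, and let $\Lambda_E(x,\theta)$ be a continuous real function of $(x,\theta,E)\in\mathbb R^d\times[0,1]\times\mathcal O$ with
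$$Q(x,\theta,\Lambda_E)=E(x,\theta),\qquad Q_t(x,\theta,\Lambda_E)>0.\tag{3}$$
Suppose that, for each $E\in\mathcal O$, the function $F_E(x)=\max_{\theta\in[0,1]}\Lambda_E(x,\theta)$ tends to $+\infty$ as $|x|\to\infty$. Then, for almost every $E\in\mathcal O$, it has at most
$$9d\,m\,(19MN/d)^d$$
local minimizers.

The proof occupies the next four subsections. We drop the index $E$. By the implicit function theorem, $\Lambda$ is analytic and extends holomorphically near each point of its domain.

### A. Preparation

A *configuration* of size $q\ge1$ consists of $x$, $t$, distinct $\theta_1,\dots,\theta_q\in[0,1]$, and weights $\tau_i>0$ with sum one, such that
$$\begin{aligned}\Lambda(x,\theta_i)&=t&&(1\le i\le q),\\ \Lambda_\theta(x,\theta_i)&=0&&(0<\theta_i<1),\\ \textstyle\sum_i\tau_i\nabla\Lambda(x,\theta_i)&=0.\end{aligned}\tag{4}$$
Fix which of the $\theta_i$ equal $0$ or $1$, and let $p$ be the number of interior ones. Then (4) has $d+p+q$ equations and as many unknowns.

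***Lemma 1:*** For almost every $E$, all configurations of size $q\le d+1$ have the following properties.

(i) The Jacobian of (4) is invertible.

(ii) $\Lambda_{\theta\theta}(x,\theta_i)\ne0$ for interior $\theta_i$, and $\Lambda_\theta(x,\theta_i)\ne0$ for $\theta_i\in\{0,1\}$.

(iii) No further $\theta'\in[0,1]$ with $\Lambda(x,\theta')=t$ is an endpoint or a zero of $\Lambda_\theta(x,\cdot)$.

*Proof:* Fix $x$ and at most $d+2$ distinct frequencies. Since $N\ge3(d+2)-1$ and $M\ge1$, Hermite interpolation lets us prescribe $\delta E$, $\delta E_\theta$, $\delta E_{\theta\theta}$ and $\nabla\delta E$ arbitrarily at these points, with $\delta E\in\mathcal E$. By (3), the resulting variation of $\Lambda$ is $\delta\Lambda=\delta E/Q_t$. The product rule gives an invertible triangular relation between the listed derivatives of $\delta E$ and those of $\delta\Lambda$. The latter can therefore be prescribed as well.

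It follows that the equations (4) have a surjective derivative with respect to $E$. This remains true after appending the equations that express one failure of (ii) or (iii). By the parametric transversality theorem [10], zero is a regular value of each of these finitely many systems for almost every fixed $E$. For (4) this is (i). Each enlarged system has one more equation than unknowns, so it has no solution. ∎

We fix such an $E$ from now on.

### B. Local structure

For a neighborhood $V$ of $x$, write $V^-=V\cap\{F<F(x)\}$.

***Lemma 2:*** Every point $x$ is of one of the following kinds.

1. A strict local minimizer.
2. A *regular point*: it has an open neighborhood $V$ with $x\in\overline{V^-}$ and $V^-$ connected.
3. A *saddle*: it belongs to a configuration of size $q\le d$, and it has an open neighborhood $V$ with $x\in\overline{V^-}$ such that $V^-$ has at most two components.

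*Proof:* Call $\theta$ active if $\Lambda(x,\theta)=F(x)$.

Suppose first that $0$ is outside the convex hull of the active gradients. Then some direction $h$ has $\nabla\Lambda\cdot h<0$ at all active frequencies. By compactness, $F$ decreases strictly along $h$ throughout a neighborhood of $x$. Inside it, take a cylinder
$$V=\{x+v+sh:\ v\perp h,\ |v|<r_0,\ |s|<s_0\},$$
with $r_0$ so small that $F<F(x)$ on the slice $s=s_0/2$. The convex part $s\ge s_0/2$ of $V$ lies in $V^-$. Every point of $V^-$ reaches that part within $V^-$ by moving along $h$. Hence $x$ is regular.

Otherwise, Carathéodory's theorem gives a configuration of active frequencies with $t=F(x)$, $q\le d+1$, and affinely independent gradients. By (iii), it contains all active frequencies. By (ii), near $x$ we have $F=\max_iF_i$, where $F_i(x')=\Lambda(x',\theta_i(x'))$ is smooth. Here $\theta_i(x')$ follows a nondegenerate interior maximizer or stays at an endpoint.

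Eliminating the interior $\theta_i$ from (4) leaves
$$F_i=t,\qquad \textstyle\sum_i\tau_i\nabla F_i=0,\tag{5}$$
again with invertible Jacobian. Put $L=\sum_i\tau_iF_i$, with the weights held fixed, so that $\nabla L(x)=0$. Near $x$, the set $\{F_1=\dots=F_q\}$ is a manifold of dimension $d-q+1$, on which $F=L$.

The Hessian of $L$ is nondegenerate on the tangent space $\mathcal T$ of this manifold. Indeed, let $h\in\mathcal T$ satisfy $\nabla^2L\,h\perp\mathcal T$. The numbers $\nabla F_i\cdot h$ are equal and have weighted mean zero, so they vanish. Also $\nabla^2L\,h=-\sum_i\delta\tau_i\nabla F_i$ for some $\delta\tau$ with sum zero. The variation $(h,\delta t=0,\delta\tau)$ is thus in the kernel of the Jacobian of (5), and $h=0$.

By the Morse lemma, there are coordinates $(v,z_+,z_-)$ centered at $x$, with $v_i=F_i-F_1$ for $2\le i\le q$, such that
$$F(0,z_+,z_-)=t+|z_+|^2-|z_-|^2.$$
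In these coordinates,
$$F=L+\Big(\max\{0,v_2,\dots,v_q\}-\sum_{i\ge2}\tau_iv_i\Big).$$
The bracket is positively homogeneous. It is at least $c|v|$ for some $c>0$, because all $q$ weights are positive. Since $\nabla L(x)=0$, there is a product $V$ of small balls in $v$ and $z$ on which $s\mapsto F(sv,z)$, $0\le s\le1$, is strictly increasing whenever $v\ne0$.

If there is no variable $z_-$, then $x$ is a strict local minimizer. This includes the case $q=d+1$.

Otherwise $q\le d$, and each point of $V^-$ is joined within $V^-$ to the set $\{v=0,\ |z_+|<|z_-|\}\cap V$. That set has at most two components and accumulates at $x$. Hence $x$ is a saddle. ∎

### C. Counting the saddles

We use the Kushnirenko–Bernstein bound [11]. It states that $j$ polynomials in $j$ variables, with all exponents in a polytope $\mathcal P$, have at most $j!\operatorname{vol}\mathcal P$ isolated common zeros in $(\mathbb C\setminus\{0\})^j$.

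***Lemma 3:*** There are at most $8d\,m\,(19MN/d)^d$ saddles.

*Proof:* Fix $p$ and the set of endpoints occurring in a configuration of size $q\le d$, and list the interior frequencies first. Put $\tilde Q=Q-E$. Let $\sigma_i$ be proportional to $\tau_i/Q_t(x,\theta_i,t)$, with $\sigma_1=1$. Implicit differentiation turns (4) into
$$\begin{aligned}\sigma_i\tilde Q(x,\theta_i,t)&=0&&(i\le q),\\ \sigma_i\tilde Q_\theta(x,\theta_i,t)&=0&&(i\le p),\\ \textstyle\sum_i\sigma_i\nabla\tilde Q(x,\theta_i,t)&=0.\end{aligned}\tag{6}$$
The equivalence also holds at nearby complex points. By (i), each configuration therefore gives an isolated complex solution of (6).

The unknowns are $x,t,\theta_1,\dots,\theta_p,\sigma_2,\dots,\sigma_q$. Denote their exponents by $a,b,c_i,s_i$, and put $s_1=1-\sum_{i\ge2}s_i$. All exponents in (6) lie in the polytope
$$a\ge0,\quad\textstyle\sum_la_l\le M,\quad 0\le b\le m,\quad s_i\ge0\ (i\le q),\quad 0\le c_i\le Ns_i\ (i\le p).$$
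The integral of $s_1\cdots s_p$ over the simplex is $1/(p+q-1)!$, so the volume is
$$\frac{M^d\,m\,N^p}{d!\,(p+q-1)!}.$$
The $\sigma_i$ and the interior $\theta_i$ of a configuration are nonzero. A translation of $(x,t)$ keeps the exponents in the polytope and makes the remaining coordinates nonzero at any finite set of solutions.

Each saddle yields $p!$ solutions, by reordering its interior frequencies. The number of saddles of the fixed type is therefore at most
$$\frac{(d+p+q)!}{d!\,(p+q-1)!}\;mM^d\,\frac{N^p}{p!}.$$
Since $p+q\le2d$, the first factor is at most $2d\binom{3d}{d}\le2d(27/4)^d$. There are four sets of endpoints, and $N\ge d$ gives
$$\sum_{p\le d}\frac{N^p}{p!}\le\Big(\frac Nd\Big)^d\sum_{p\ge0}\frac{d^p}{p!}=\Big(\frac{eN}d\Big)^d.$$
The claim follows from $27e/4<19$. ∎

### D. Merging of sublevel sets

***Lemma 4:*** The number of local minimizers of $F$ is at most one plus the number of saddles.

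*Proof:* Mark $J$ local minimizers. They are strict by Lemma 2. Let $\nu(c)$ be the number of components of $\{F\le c\}$ that contain a marked point, plus the number of marked points with $F>c$. Then $\nu$ is nonincreasing. It equals $J$ for small $c$ and $1$ for large $c$.

Sublevel sets are compact, and a nested intersection of compact connected sets is connected. Hence $\nu$ is right continuous. Components of the open set $\{F<c\}$ are path connected. Hence the left limit $\nu(c-)$ is the number of marked components of $\{F<c\}$, plus the number of marked points with $F\ge c$. It suffices to bound $\nu(c-)-\nu(c)$ by the number of saddles at level $c$.

Strict local minimizers at level $c$ are isolated in $\{F\le c\}$, so they contribute equally to both counts. Remove them and call the remaining set $X$.

Form a graph whose vertices are the components of $\{F<c\}$. For each saddle at level $c$, draw one edge joining the one or two components that meet its set $V^-$. Label each $x\in X$ with a component of this graph. If $F(x)<c$, use the vertex containing $x$. If $F(x)=c$, use the vertices meeting $V^-$.

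The label is locally constant. Indeed, if $F(x)=c$ and $x'\in X\cap V$, then either $x'\in V^-$, or the corresponding set for $x'$ accumulates at $x'$ and so meets $V^-$.

Consequently, two vertices lying in the same component of $X$ are connected in the graph. Each edge reduces the number of marked graph components by at most one, which gives the required bound. ∎

Lemmas 3 and 4 prove Proposition 1.

## IV. THE UPPER BOUND IN CLOSED LOOP

Transposing the closed loop if necessary, assume $m=m_1$. Let $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ be the closed-loop realization, and put $\chi(x,s)=\det(sI-\mathcal A(x))$. Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $T^HT$ at $s=j\omega$. Where $\chi(x,j\omega)\ne0$, define
$$Z(x,\theta,t)=a(x,\theta)\prod_{i=1}^m(t-\lambda_i),\qquad a=\frac{|\chi(x,j\omega)|^2}{(1+\omega^2)^{n+k}},\tag{7}$$
with $a=1$ at $\theta=1$. This is a normalization of the determinant behind the Hamiltonian test [12].

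***Lemma 5:*** $Z$ extends to a real polynomial of degrees at most $2\rho$, $n+k$ and $m$ in $x$, $\theta$ and $t$, respectively.

*Proof:* Taking Schur complements gives
$$\det\begin{bmatrix}sI-\mathcal A&0&-\mathcal B&0\\0&-sI-\mathcal A^T&0&-\mathcal C^T\\0&-\mathcal B^T&tI&-\mathcal D^T\\-\mathcal C&0&-\mathcal D&I\end{bmatrix}=\chi(s)\chi(-s)\det\big(tI-T(-s)^TT(s)\big).$$
The left side is a polynomial of degree at most $2(n+k)$ in $s$ and $m$ in $t$. The right side is even in $s$, by transposition. The identity $\omega^{2i}/(1+\omega^2)^{n+k}=\theta^i(1-\theta)^{n+k-i}$ now gives the degree in $\theta$.

Since (1) has no feedthrough from $u$ to $y$, the matrix on the left has the form
$$X_0(s,t)+X_1\operatorname{diag}(\mathbf K,\mathbf K^T)X_2,$$
with $X_1,X_2$ constant. Expand the determinant of this sum and apply the Cauchy–Binet formula. The result is a linear combination of products of at most two minors of $\mathbf K$, with coefficients independent of $x$. ∎

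*Proof of Theorem 1:* Put $M=2\rho+2$ and $h(x)=(1+|x|^2)^{\rho+1}$. For $\varepsilon>0$, let $\mathcal O$ be an open neighborhood of $3\varepsilon h$ in $\mathcal E$, so small that its elements satisfy
$$2\varepsilon h\le E\le4\varepsilon h\quad\text{on }\mathbb R^d\times[0,1].$$

(a) We first pass to a function defined on all of $\mathbb R^d$. Consider the polynomial
$$R(x,\theta,t)=(1-t)^mZ\big(x,\theta,t/(1-t)\big).$$
Where $a>0$, formula (7) gives
$$R=b\prod_{i=1}^m(t-\mu_i),\qquad b=a\prod_i(1+\lambda_i),\qquad\mu_i=\frac{\lambda_i}{1+\lambda_i}.$$
These points are dense. Passing to limits, $R$ has such a factorization at every point of $\mathbb R^d\times[0,1]$, with $b\ge0$ and $1\ge\mu_1\ge\dots\ge\mu_m\ge0$. The coefficient $b$ is a polynomial of degree at most $2\rho$ in $x$.

Let $Q=R+\varepsilon t$. On $[\mu_1,\infty)$ we have $Q_t\ge\varepsilon$, and at $t=\mu_1$ we have $Q\le\varepsilon<E$. Thus $Q=E$ has exactly one root $\Lambda>\mu_1$. If $b=0$, this root is $E/\varepsilon\ge2$, whatever $\mu_i$ were chosen.

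The function $\Lambda$ is continuous, because its local continuation by the implicit function theorem stays above $\mu_1$. Where $b>0$, this follows from continuity of $\mu_1$. Where $b=0$, it follows from $\mu_1\le1$. Moreover,
$$2\varepsilon h\le E\le b\Lambda^m+\varepsilon\Lambda$$
shows that $\Lambda\to\infty$ as $|x|\to\infty$. Proposition 1 applies, and $F_E$ has at most $mU$ local minimizers for almost every $E\in\mathcal O$.

On a compact subset of $S$, the coefficient $b$ is bounded away from zero, and $b(\Lambda-\mu_1)^m\le4\varepsilon h$. Hence $F_E\to f^2/(1+f^2)$ uniformly there as $\varepsilon\to0$. Any finite family of disjoint wells of $f$ is therefore a family of wells of $F_E$ for small $\varepsilon$. Each contains a local minimizer of $F_E$, which proves (a).

(b) If $\operatorname{bot}W<\gamma\le\operatorname{rim}W$, then $W'=W\cap\{f<\gamma\}$ is nonempty, and $f=\gamma$ on $\partial W'$. By (7), the function
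$$F_0(x)=\max_\theta\big(-Z(x,\theta,\gamma^2)\big)$$
is negative in $W'$ and zero on $\partial W'$. So $W'$ is a well of $F_0$.

Apply Proposition 1 with $Q=t+Z(x,\theta,\gamma^2)$ and $\Lambda=E-Z(x,\theta,\gamma^2)$. The growth condition holds because $Z$ has degree at most $2\rho$ in $x$. Now $Q$ has degree one in $t$, and $F_E\to F_0$ locally uniformly as $\varepsilon\to0$. The bound $U$ follows. ∎

## V. PLANTS WITH MANY LOCAL MINIMA

A *profile of order $n_0$* is a pair $(D,g)$. Here $g$ is a stable $1\times m$ row with a common Hurwitz denominator of degree $n_0$, and $D$ is a constant matrix with $m$ columns, possibly with no rows. We put
$$\phi(\theta)=\bar\sigma\big([D;g(j\omega)]\big),\qquad \psi(\eta)=\phi\Big(\frac{1+\eta}{2+\eta}\Big)\quad(\eta\ge0).$$
Thus $\psi(\eta)$ is the gain at $\omega=\sqrt{1+\eta}$. We first design a profile with many valleys. We then build a plant whose cost approximates $\max_l\psi(\eta_l)$.

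### A. A profile with many valleys

We use the secular equation for a rank-one modification of a diagonal matrix [13], with widely separated scales as in Viro's patchworking [14].

***Lemma 6:*** For $m,r\ge1$ there are a profile of order $2r+1$ with $D\in\mathbb R^{m\times m}$, levels $\gamma_1>\dots>\gamma_m$, and open intervals $I_{ia}$ ($i\le m$, $a\le r$) with pairwise disjoint closures in $(1/2,1)$, such that
$$\phi<\gamma_i\ \text{ in } I_{ia},\qquad\phi=\gamma_i\ \text{ on }\partial I_{ia}.$$
Moreover, at some $\theta_*\in(1/2,1)$ the value of $\phi$ is smaller than its infimum over these intervals.

*Proof:* Choose $1/2<\theta_1<\dots<\theta_m<\theta_*<1$, and put
$$\pi_i(\theta)=\prod_{l=1}^{2r+1}(\theta-\theta_i-l\varepsilon).$$
At $\varepsilon=0$ we have $0<1-\pi_1<\dots<1-\pi_m$ on $[0,1]$, since an odd power is increasing.

For $0<\delta<1$, consider the $m\times m$ matrix with entries
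$$L_{ih}=\frac{\delta^{2h}}{\delta^{2i+1}+\delta^{2h}}.$$
As $\delta\to0$, it tends to the lower triangular matrix of ones. For small $\delta$ we can therefore define polynomials $\kappa_h$ of degree at most $2r+1$ by
$$\textstyle\sum_hL_{ih}\kappa_h=1-\pi_i\qquad(i\le m).$$
At $\varepsilon=0$ they tend uniformly to $1-\pi_1,\ \pi_1-\pi_2,\dots,\pi_{m-1}-\pi_m$, which are positive on $[0,1]$. Fix $\delta$ so that all $\kappa_h$ are positive on $[0,1]$ at $\varepsilon=0$. They remain so for small $\varepsilon$.

Spectral factorization gives real polynomials $c_h$ of degree at most $2r+1$ such that $g_h=c_h/(s+1)^{2r+1}$ satisfies $|g_h(j\omega)|^2=\delta^{2h}\kappa_h(\theta)$. Put
$$D=\operatorname{diag}\big(\sqrt{1-\delta^{2h}}\big),\qquad\gamma_i^2=1+\delta^{2i+1}.$$
The matrix $\gamma_i^2I-D^2-g^Hg$ is congruent to $I-v^Hv$, where $v=g(\gamma_i^2I-D^2)^{-1/2}$. Since $|v|^2=\sum_hL_{ih}\kappa_h=1-\pi_i$, we obtain
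$$\operatorname{sign}\big(\gamma_i-\phi(\theta)\big)=\operatorname{sign}\pi_i(\theta).\tag{8}$$
For small $\varepsilon>0$, the intervals $I_{ia}=(\theta_i+(2a-1)\varepsilon,\ \theta_i+2a\varepsilon)$ therefore have the first property.

As $D$ is diagonal, $\phi$ depends only on the moduli $|g_h|$. Hence it converges uniformly, as $\varepsilon\to0$, to the function $\phi_0$ obtained at $\varepsilon=0$. The intervals $I_{ia}$ shrink to $\theta_i$, and (8) gives $\phi_0(\theta_i)=\gamma_i\ge\gamma_m>\phi_0(\theta_*)$. This proves the last claim for small $\varepsilon$. ∎

### B. A tunable resonance

For $0<\zeta<1$ and $\eta\ge0$, put
$$G=\frac{-s}{(s+\zeta^2)(s^2+2\zeta s+1)},\qquad B=\frac{2\zeta s}{s^2+2\zeta s+1},\qquad H_\eta=\frac B{1-\eta G}.$$

***Lemma 7:*** The function $(1-\eta G)^{-1}$ is stable for every $\eta\ge0$. For every profile,
$$\big\|[D;H_\eta g]\big\|_\infty\to\psi(\eta)\qquad(\zeta\to0),$$
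uniformly for $\eta$ in bounded subsets of $[0,\infty)$.

*Proof:* The numerator of $1-\eta G$ is
$$s^3+(2\zeta+\zeta^2)s^2+(1+2\zeta^3+\eta)s+\zeta^2,$$
which passes the Routh test. Next,
$$H_\eta(j\omega)=\frac{2j\zeta\omega}{\Big(1-\omega^2+\dfrac{\eta\omega^2}{\omega^2+\zeta^4}\Big)+j\Big(2\zeta\omega+\dfrac{\eta\zeta^2\omega}{\omega^2+\zeta^4}\Big)}.$$
The imaginary part of the denominator shows that $|H_\eta|\le1$. For $\omega^2\le1/2$, the real part is at least $1/2$. For $\omega^2\ge1/2$, the real part is $1+\eta-\omega^2+O(\zeta^4)$ and the imaginary part is $2\zeta\omega+O(\zeta^2)$.

Thus $|H_\eta|\to1$ at $\omega=\sqrt{1+\eta}$, while $|H_\eta|\to0$ uniformly over the frequencies at least a fixed distance from that one. Both limits are uniform for bounded $\eta$.

Finally, $\bar\sigma([D;cg])$ is continuous and nondecreasing in $|c|$, and at $c=0$ it is at most $\min\phi$. Uniform continuity of the frequency response of $g$ gives the result. ∎

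### C. From the controller to a scalar loop

***Lemma 8:*** Assume (I). There is a system with at most $3k+2d-2$ states, inputs $(v,u)$ and outputs $(e_0,y)$, where $v,e_0$ are scalar, which has no feedthrough from $u$ to $y$ and has the following properties.

(i) It is internally stabilized by $K(x)$ for $x$ near $x_0$.

(ii) The resulting transfer function $\Delta(x)$ from $v$ to $e_0$ vanishes at $x_0$ and is differentiable there in the H∞ norm.

(iii) The range of $\Delta'(x_0)$ has a basis $s^{o_l}U_l(s)$, $1\le l\le d$, with $U_l$ stable, $U_l(0)=1$, and $0\le o_1<\dots<o_d\le4k+2d-2$.

*Proof:* Regard $K_0=K(x_0)$ as a plant, and let $G_0$ be a strictly proper observer-based compensator of order $k$ that stabilizes it. If $k=0$, take $G_0=0$. The loop stays stable near $x_0$, and
$$Y(x)=K(x)\big(I-G_0K(x)\big)^{-1}$$
has a realization of order $2k$ whose matrices are polynomial in $x$. Hence $Y$ is differentiable in the H∞ norm, and its derivatives at $x_0$ have a common Hurwitz denominator of degree $4k$. By (I), the map
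$$h\mapsto Y'(x_0)h=(I-K_0G_0)^{-1}\big(K'(x_0)h\big)(I-G_0K_0)^{-1}$$
is injective.

The functionals $h\mapsto[Y'(x_0)h]_{ab}(s)$, with $s>0$, therefore span the dual of $\mathbb R^d$. Select $d$ independent ones, indexed by $(a_l,b_l,s_l)$. After a small perturbation, the $s_l$ are distinct. Choose a row $\alpha$ and a column $\beta$, both polynomials of degree at most $d-1$ in $1/(s+1)$, whose values at $s_l$ are the $a_l$th and $b_l$th unit vectors. Define
$$y=G_0u+\beta v,\qquad e_0=\alpha\big(u-Y(x_0)\beta v\big).$$
This uses at most $k+2k+2(d-1)$ states. Closing the loop gives $\Delta(x)=\alpha(Y(x)-Y(x_0))\beta$, which proves (i) and (ii).

Evaluation at the points $s_l$ shows that $\Delta'(x_0)$ is injective. Its range consists of proper functions with a common Hurwitz denominator of degree $4k+2d-2$. Gaussian elimination on their Taylor coefficients at $s=0$ gives (iii). ∎

### D. Separation of time scales

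***Proposition 2:*** Assume (I). Let a profile of order $n_0$, a cube $\mathcal Q=[0,\bar\eta]^d$ and a tolerance $\epsilon_0>0$ be given. There are a plant (1) with at most $d(n_0+7)+7k-4$ states, whose performance channel has the size of $[D;g]$, and an affine bijection $\eta\mapsto x(\eta)$ of $\mathbb R^d$, such that $x(\mathcal Q)\subset S$ and
$$\Big|f(x(\eta))-\max_{l\le d}\psi(\eta_l)\Big|<\epsilon_0\qquad(\eta\in\mathcal Q).$$

*Proof:* Fix $\zeta$ so that the error in Lemma 7 is below $\epsilon_0/2$ on $[0,\bar\eta]$. We will choose a small number $\varepsilon$, and afterwards a large gain $\ell$. All limits below are uniform in $\eta\in\mathcal Q$.

*1) One frequency band per parameter.* Put $\nu_l=\varepsilon^{2(d-l)+2}$ and $\omega_l=\varepsilon^{2(d-l)+1}$, so that
$$\nu_1\ll\omega_1\ll\nu_2\ll\dots\ll\nu_d\ll\omega_d\ll1.$$
With $o_0=0$, let $n_l=o_l-o_{l-1}$ for $1\le l\le d$. Then $n_l\ge1$ for $l\ge2$. Define the filter $\Psi=\prod_{h=1}^d(s+\nu_h)^{-n_h}$, of order $o_d$, and the functions
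$$\Phi_l=U_l\prod_{h\le l}\Big(\frac s{s+\nu_h}\Big)^{n_h}\prod_{h>l}\Big(\frac{\nu_h}{s+\nu_h}\Big)^{n_h}.$$
Each $\Phi_l$ is a nonzero constant multiple of $\Psi s^{o_l}U_l$. By Lemma 8, there is an invertible matrix $X$ with
$$\Psi\,\Delta'(x_0)X\eta=\Phi_\eta:=\textstyle\sum_l\eta_l\Phi_l.\tag{9}$$

We have $\|\Phi_l\|_\infty\le\|U_l\|_\infty$. As $\varepsilon\to0$, uniformly for $\omega$ in compact subsets of $(0,\infty)$,
$$\Phi_l(j\omega_i\omega)\to\begin{cases}1,&i=l,\\0,&i\ne l.\end{cases}\tag{10}$$
Indeed, all factors tend to one if $i=l$. The factor $h=l$ tends to zero if $i<l$, and the factor $h=l+1$ does so if $i>l$.

*2) An idealized loop.* Write $V^{[l]}(s)=V(s/\omega_l)$ for any transfer matrix $V$. Consider the system
$$v=\sum_{l=1}^d\Big(G^{[l]}e+(Bg)^{[l]}w\Big),\qquad z=[Dw;v],\tag{11}$$
closed by $e=\Phi_\eta v$.

Call a stable $V$, possibly depending on $\eta$, *band-pass* if it is bounded and tends to zero as $\omega\to0$ and as $\omega\to\infty$, uniformly in $\eta$. The functions $G$, $Bg$, $H_{\eta_l}g$ and $(1-\eta_lG)^{-1}-1$ are band-pass.

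Cut the frequency axis into $d$ bands at $\nu_2,\dots,\nu_d$. If $V$ is band-pass, then $V^{[l]}\to0$ uniformly outside the $l$th band. Together with (10), this gives, for band-pass $V$ and $\tilde V$,
$$\big\|V^{[l]}(\Phi_\eta-\eta_l)\big\|_\infty\to0,\qquad\big\|V^{[l]}\tilde V^{[i]}\big\|_\infty\to0\quad(i\ne l).\tag{12}$$
The return difference of the loop therefore satisfies
$$1-\Phi_\eta\sum_lG^{[l]}=\prod_l\big(1-\eta_lG^{[l]}\big)+o(1)$$
in the H∞ norm. By Lemma 7, the product has a stable inverse, bounded independently of $\varepsilon$ and $\eta$. For small $\varepsilon$ the return difference has one too, and the two inverses differ by $o(1)$.

Using (12) again, the transfer matrix from $w$ to $v$ is
$$\textstyle\sum_l(H_{\eta_l}g)^{[l]}+o(1).$$
The $l$th term is $o(1)$ outside the $l$th band. Maximizing band by band, and noting that appending a row to $D$ cannot decrease $\bar\sigma$, we find that the norm from $w$ to $z$ is
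$$\max_l\big\|[D;H_{\eta_l}g]\big\|_\infty+o(1).$$
Fix $\varepsilon$ so that the loop is stable and this error is below $\epsilon_0/4$.

*3) The plant.* Connect the system of Lemma 8 to (11) through $e=\ell\,\Psi e_0$. Since $G$ and $G_0$ are strictly proper, the connection is well posed and has no feedthrough from $u$ to $y$. It is thus a plant of the form (1).

Put $x(\eta)=x_0+X\eta/\ell$. For large $\ell$, the subsystem from $v$ to $e$, with the controller $K(x(\eta))$ in place, is internally stable. By (9), its transfer function satisfies
$$\ell\,\Psi\,\Delta(x(\eta))\to\Phi_\eta\qquad(\ell\to\infty)$$
in the H∞ norm. For large $\ell$, the closed loop is therefore a feedback connection of two internally stable systems whose return difference has a stable inverse. It is internally stable, and its norm is within $\epsilon_0/4$ of that of the idealized loop.

The row $[G,\ Bg]$ has a common Hurwitz denominator of degree $n_0+3$. So (11) has a stable realization with $d(n_0+3)$ states. The total number of states is at most
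$$d(n_0+3)+(3k+2d-2)+(4k+2d-2)=d(n_0+7)+7k-4.\qquad∎$$

### E. Proof of Theorem 2

Both profiles below have order $n_0\le2r+2$. Proposition 2 then uses at most $2dr+9d+7k\le n$ states, and we add decoupled stable states to reach $n$. We identify $\theta\in[1/2,1)$ with $\eta=(2\theta-1)/(1-\theta)\ge0$, and write $f_0(\eta)=\max_l\psi(\eta_l)$.

(a) Take the profile of Lemma 6. For $i\le m$ and $a\in\{1,\dots,r\}^d$, consider the box
$$I_{ia_1}\times\dots\times I_{ia_d}.$$
We have $f_0<\gamma_i$ inside it and $f_0=\gamma_i$ on its boundary. These are $mr^d$ pairwise disjoint wells of $f_0$. At the point corresponding to $(\theta_*,\dots,\theta_*)$, the value of $f_0$ is below all their bottoms.

Choose a cube containing the boxes and this point. Only finitely many strict inequalities are involved, so Proposition 2 with a small tolerance transfers them to $f$.

(b) Choose $1/2<\theta_0<\dots<\theta_r<1$ and $0<\varepsilon\le1$. Let $D$ have no rows. Spectral factorization gives a stable scalar $g$, with denominator of degree $2r+2$, such that
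$$\phi(\theta)^2=\frac{1-\theta}{\varepsilon+\prod_{a=0}^r(\theta-\theta_a)^2}.$$
Form the $r^d$ boxes with sides $(\theta_{a-1},\theta_a)$. On each box $f_0^2\ge(1-\theta_r)/2$, and on its boundary $f_0^2\ge(1-\theta_r)/\varepsilon$. At its center, $f_0$ is bounded independently of $\varepsilon$.

For small $\varepsilon$, every rim thus exceeds $\Gamma$ times the bottom. Since $\phi(\theta)\to0$ as $\theta\to1$, we can then choose $\theta_*$ so that every bottom exceeds $\Gamma\phi(\theta_*)$. Apply Proposition 2 as before.

In both cases the wells lie in the convex set $x(\mathcal Q)\subset S$. This set is compact, so it remains stabilizing under small perturbations of the plant, and $f$ changes uniformly little on it. All strict inequalities persist. ∎

### F. Practical aspects

*Small instances.* For a scalar static gain, Lemma 6 with $r=1$ and Proposition 2 give $m$ wells with six states, for every $m$. In Example 3, Theorem 2(b) gives $2^{2k+1}$ wells with $n=33k+13$ states and a scalar channel. The minimizers in these wells remain local minimizers over all realizations of order $k$. The reason is that stability and cost depend on a scalar realization only through its $2k+1$ coefficients, which are continuous functions of it.

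*Trapping.* Let $\operatorname{bot}W<c<\operatorname{rim}W$. The set $\overline W\cap\{f\le c\}$ has nonempty interior and a positive distance from $\partial W$. A descent method started in this set never leaves it if its steps are shorter than that distance.

*Feedthrough.* Filtering $w$ by $1/(1+\varepsilon s)$ makes $D_{11}=0$ at the price of $m$ states. As $\varepsilon\downarrow0$, the new cost increases to $f$, uniformly on $x(\mathcal Q)$ by Dini's theorem. Taking $m=\lfloor n/2\rfloor$, a fixed structure satisfying (I) has on the order of $n^{d+1}$ wells even with a strictly proper channel.

*Depth.* The wells constructed for Theorem 2(a) are shallow. They are also close to optimal, because $f\ge\bar\sigma(D)$ everywhere and all levels $\gamma_i$ are close to $\bar\sigma(D)$.

Some restriction on depth is unavoidable. Suppose disjoint wells have bottoms in $[\gamma_0,\Gamma\gamma_0]$, with $\gamma_0>0$, and satisfy $\operatorname{rim}W\ge(1+\delta)\operatorname{bot}W$ for some $\delta>0$. Theorem 1(b), applied at the levels $\gamma_0(1+\delta)^i$, bounds their number by
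$$U\Big(1+\frac{\log\Gamma}{\log(1+\delta)}\Big),$$
independently of $m$.

*Scope.* Our plants have lightly damped modes on widely separated time scales. They describe the worst case, which is consistent with the good behavior on benchmark problems reported in [1].

## VI. CONCLUSION

For every fixed polynomial controller structure with $d$ parameters satisfying (I), the largest number of disjoint wells in H∞ synthesis is $\Theta(mn^d)$. For none of these structures can the criticality certificate of [1] be upgraded, over all plants, to global optimality or to optimality within a constant factor. The constants in our bounds are not sharp. We also leave open the correct dependence on the degree $\rho$ when it grows with $d$, as it does for large decentralized gains.
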